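# Probabilistically Constrained Packing with Variable Risk: The Optimal Trade-off between Integer Variables and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study joint chance constraints with $m$ decision variables, a non-negative random technology matrix with finite support, and a variable reliability level. The Boolean method models such a constraint with one binary variable per cut point. It is known to give only an inner approximation, and in the worst case it amounts to dividing the right-hand sides by $m$. We determine how far this factor can be reduced.

Suppose that each random variable has at most $\nu$ cut points and that $\lceil\lambda m\rceil$ integer variables are allowed, with $\nu$ and $\lambda\ge\log_2\nu$ fixed. The best worst-case factor is then $\Theta(m^{1/\lfloor 2^\lambda/\nu\rfloor})$. The lower bound applies to mixed-integer convex formulations of any size, and linear formulations of polynomial size attain it. In particular, one binary variable per cut point always suffices for the factor $3\sqrt m$, and this order is optimal. For fixed $\nu$, any fixed factor larger than one takes $(1+o(1))\,m\log_2\log_2 m$ integer variables in the worst case. We also determine how these counts depend on the number of scenarios.

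**Key words:** chance-constrained programming, variable reliability, cut points, mixed-integer convex formulations, lower bounds

## 1 Introduction

In this paper, we determine how accurately a probabilistic packing constraint can be modeled with a given number of integer variables. Our starting point is the multi-objective probabilistically constrained problem of Lejeune and Shen [10]:

$$\textbf{MOPCP}:\qquad \max\quad q^{\mathsf T}x+ap \tag{1}$$
$$\text{subject to}\quad Ax\ge b \tag{2}$$
$$\mathbb P\Big(\sum_{j\in J}t_{ij}\xi_jx_j\le d_i,\ i=1,\dots,r\Big)\ge p \tag{3}$$
$$p\ge\underline p,\qquad 0\le x\le u. \tag{4}$$

Here $J=\{1,\dots,m\}$ with $m\ge2$. The random vector $\xi$ equals $\omega^k$ with probability $\pi_k>0$, for $k$ in a finite set $\Omega$. The reliability level $p$ is a decision variable, and $\underline p\in(0,1)$ is given.

We consider **packing instances**, in which $t_{ij}\ge0$, $\xi\ge0$, $d>0$, and no column of $(t_{ij})$ vanishes. A row is **coupling** if it has at least two non-zero coefficients $t_{ij}$. A **coupling inequality** is a pair consisting of a coupling row and a scenario. Throughout, $\log$ is the logarithm to base 2.

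The standard model of (3) has one binary variable per scenario [15]. The Boolean method of Lejeune [9] and Kogan and Lejeune [6] instead has one per *cut point*, that is, per value of a component $\xi_j$ at or above its $\underline p$-quantile. Lejeune and Shen [10] extend the method to variable $p$ without adding binary variables. They stress that the count does not grow directly with the number of scenarios.

The reformulations in [6] and in the manuscript [10] are stated as equivalences. Luedtke [12] showed that this type of reformulation is not exact in general (see also the erratum [7]), although its solutions do satisfy (3). This leaves open how much accuracy *any* formulation with so few integer variables must give up.

Several lines of work bear on this question. Convex inner approximations of chance constraints go back at least to Nemirovski and Shapiro [13] and continue to be tightened [4]. Vielma and Nemhauser [16] encode disjunctions with logarithmically many binary variables. Cevallos et al. [3] bound from below the number of integer variables in small formulations of combinatorial polytopes. Closest to our lower bound is the midpoint lemma of Lubin et al. [11], which needs no assumption on size and which we use. To our knowledge, no earlier work determines the trade-off between accuracy and integer variables for (3).

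We say that a formulation has *factor* $\alpha$ if all of its solutions satisfy (3)–(4), and if it retains every $(x,p)$ that satisfies (3)–(4) with $d/\alpha$ in place of $d$. No reliability is sacrificed. When $b\le0$, each feasible $(x,p)$ can be replaced by $(x/\alpha,p)$, which keeps a fraction $1/\alpha$ of its revenue. The Boolean method has worst-case factor exactly $m$.

Our main contribution is to show that the optimal trade-off is a staircase, and to locate all of its steps (Theorem 4). Table 1 shows the first steps when each component has a single cut point.

**Table 1:** Best worst-case factor with $\lceil\lambda m\rceil$ integer variables, for one cut point per component and fixed $\lambda$.

| $\lambda$ | $[0,1)$ | $[1,\log 3)$ | $[\log3,2)$ | $[2,\log5)$ |
|---|---|---|---|---|
| Factor | $\Theta(m)$ | $\Theta(m^{1/2})$ | $\Theta(m^{1/3})$ | $\Theta(m^{1/4})$ |

Thus $0.99m$ integer variables guarantee no better order than none at all. The $m$ variables used by the Boolean method suffice for $O(\sqrt m)$, and $1.58m$ variables cannot improve on that order.

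Our second contribution concerns the number of scenarios (Theorem 5). If there are at most $N$ coupling inequalities, the steps occur at the roots of $D=\min\{m,\log(N/m)\}$. With a bounded number of cut points per component and $D\to\infty$, a fixed factor $\alpha>1$ costs $(1+o(1))\,m\log\log D$ integer variables. The required number therefore does grow with the number of scenarios, as a triple logarithm, until it saturates.

The lower bounds come from a distribution built from codes on blocks of geometrically increasing size. Each code is obtained by a greedy argument in the spirit of Gilbert [5]. The upper bounds combine geometric rounding, familiar from knapsack algorithms [8], with randomized rounding [14] and the simulation of circuits by linear inequalities [17]. The selectors of Section 4 are related to disambiguations of partial concept classes [1]. That literature considers, in particular, the dimension of disambiguations of halfspaces with a Euclidean margin [2].

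Section 2 recalls the Boolean method and defines approximate formulations. Section 3 proves the lower bound, which already holds for a fixed reliability level. Section 4 constructs formulations with a variable reliability level. Section 5 derives the trade-off, and Section 6 concludes.

## 2 Boolean Modeling and Approximate Formulations

After dividing each row by $d_i$ and rescaling the decision variables, we may assume that $d_i=1$ for all $i$ and $\max_it_{ij}=1$ for all $j$. This leaves $\xi$ unchanged. For $x\ge0$, let

$$S(x)=\Big\{k\in\Omega:\ \sum_jt_{ij}\omega_j^kx_j\le1,\ i=1,\dots,r\Big\},\qquad R(x)=\sum_{k\in S(x)}\pi_k .$$

For $\alpha\ge1$, let

$$X(\alpha)=\{(x,p):\ 0\le x\le u,\ \ \underline p\le p\le R(\alpha x)\}.$$

These sets shrink as $\alpha$ grows, and $X(1)$ is the set defined by (3)–(4).

### 2.1 Cut Points and Recombinations

Let $F$ be the distribution function of $\xi$, and $F_j$ that of $\xi_j$.

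**Definition 1.** [6, 10] A **cut point** of $\xi_j$ is a value $\omega_j^k$ with $F_j(\omega_j^k)\ge\underline p$. A **recombination** is a vector $c$ such that each $c_j$ is a cut point of $\xi_j$.

We write $n_j$ for the number of cut points of $\xi_j$. The Boolean method uses $n=\sum_jn_j$ binary variables to choose a recombination, which it substitutes for $\xi$. The resulting set is

$$Q_B=\bigcup_{c}\Big\{(x,p):\ 0\le x\le u,\ \ \underline p\le p\le F(c),\ \ \sum_jt_{ij}c_jx_j\le1,\ i=1,\dots,r\Big\}.$$

**Lemma 1.** Let $y\ge0$ satisfy $R(y)\ge\underline p$. For each $j$ there is a largest cut point $c_j$ with $c_jy_j\le1$, and $\omega^k\le c$ for every $k\in S(y)$.

*Proof.* Let $\bar\omega_j=\max_{k\in S(y)}\omega_j^k$. Since $F_j(\bar\omega_j)\ge R(y)\ge\underline p$, this value is a cut point. Since $\max_it_{ij}=1$, we have $\bar\omega_jy_j\le1$. Hence $c_j$ exists and $c_j\ge\bar\omega_j$. $\square$

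**Proposition 1.** Every packing instance satisfies $X(m)\subseteq Q_B\subseteq X(1)$. The factor $m$ cannot be reduced, even when all $n_j=1$.

*Proof.* The second inclusion follows from non-negativity. For the first, take $(x,p)\in X(m)$ and apply Lemma 1 to $y=mx$. Then $F(c)\ge R(y)\ge p$ and $\sum_jt_{ij}c_jx_j\le\sum_jc_jy_j/m\le1$.

For the last claim, take the row $\xi^{\mathsf T}x\le1$ and $u=\mathbf 1$. Give each unit vector probability $\underline p/m$, and give $\mathbf 1$ probability $1-\underline p$. The only recombination is $\mathbf 1$. The point $(\mathbf 1/\alpha,\underline p)$ lies in $X(\alpha)$, but it lies in $Q_B$ only if $\alpha\ge m$. $\square$

### 2.2 Mixed-Integer Convex Formulations

**Definition 2.** A **formulation with $\kappa$ integer variables** is a representation

$$Q=\{(x,p):\ (x,p,v,z)\in C\text{ for some real vector }v\text{ and some }z\in\mathbb Z^\kappa\},$$

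where $C$ is convex. It is an **$\alpha$-formulation** if $X(\alpha)\subseteq Q\subseteq X(1)$.

There is no restriction on the number of continuous variables, the description of $C$, or the range of $z$. Like $Q_B$, the set $Q$ replaces (3)–(4) and does not depend on (1)–(2).

**Lemma 2.** (Midpoint lemma [11]) Suppose that $Q$ has a formulation with $\kappa$ integer variables. If $P\subseteq Q$ and no two distinct points of $P$ have their midpoint in $Q$, then $\kappa\ge\log|P|$.

*Proof.* Lift each point of $P$ to a point of $C$ with integral $z$. If $|P|>2^\kappa$, two lifts have the same $z$ modulo 2. Their midpoint lies in $C$ and has integral $z$, which is a contradiction. $\square$

We also need a counting estimate, which is proved in the Appendix.

**Lemma 3.** For $0<\delta\le1/3$, at most $2^{5s\sqrt\delta}$ vectors $v\in\mathbb Z^s$ satisfy $\|v\|_1\le\delta s$.

## 3 Lower Bound with Fixed Reliability Level

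**Theorem 1.** Let $\underline p\in(0,1)$, $\alpha\ge1$ and $0<\varepsilon\le1/3$, and let $\nu\ge1$ and $L\ge0$ be integers. Choose an integer $s_0\ge2$ with $2\log(2\nu s_0)\le\varepsilon s_0$, and set

$$\beta=\lceil100\alpha L^2/\varepsilon^2\rceil,\qquad s_l=\beta s_{l-1}\quad(l=1,\dots,L).$$

If $s_L\le\varepsilon m$, there is a packing instance with the single row $\xi^{\mathsf T}x\le1$, at most $\nu$ cut points per component, and at most $2m(\nu+1)^{s_L}$ scenarios, for which every $\alpha$-formulation has at least

$$(1-\varepsilon)\,m\,\big(\log(\nu(L+1))-2\varepsilon\big) \tag{5}$$

integer variables. This remains true if $p$ is fixed at $\underline p$. For $\nu=1$, all scenarios are binary vectors.

The model in [10] also contains a single-variable row for each $j$. The rows $\xi_jx_j\le1$ are redundant in our instance and may be added. The theorem is trivial when $\nu(L+1)=1$, so we assume that $\nu(L+1)\ge2$.

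**Example 1.** The case $\nu=L=1$ shows the idea. A test point has large coordinates $1/s_0$ and small coordinates $1/s_1$. On a block of $s_1$ coordinates, it satisfies the scenario that is the indicator vector of its own small coordinates. We choose the test points so that these sets have equal size and, when distinct, are far apart. Every other such scenario then meets many large coordinates and is violated by a wide margin. The average of two test points that differ on the block satisfies none of the block's scenarios, even after division by $\alpha$.

The general construction does this on $L+1$ scales at once, and keeps almost all of the entropy of the test points.

### 3.1 Construction of the Test Points

Let $m'=s_L\lfloor m/s_L\rfloor\ge(1-\varepsilon)m$. For each $l=0,\dots,L$, partition $\{1,\dots,m'\}$ into consecutive **blocks of level $l$**, each of size $s_l$. Fix an integer $M>2\alpha s_L$, and set

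$$\gamma_0=0,\qquad\gamma_i=M^{i-1}\quad(i=1,\dots,\nu).$$

A **word** $w$ assigns to each $j\le m'$ a pair $(i_j,l_j)\in\{1,\dots,\nu\}\times\{0,\dots,L\}$. Its **test point** $x(w)$ is given by

$$x_j(w)=\frac1{\gamma_{i_j}s_{l_j}}\quad(j\le m'),\qquad x_j(w)=0\quad(j>m').$$

The **trace** of $w$ on a block $B$ of level $l$ is the vector $f\in\{0,\dots,\nu\}^B$ with

$$f_j=\begin{cases}i_j&\text{if }l_j\ge l,\\ i_j-1&\text{if }l_j<l.\end{cases}$$

Let $\tau^B(w)\in\mathbb R^m$ have the entries $\gamma_{f_j}$ on $B$ and zero elsewhere. The vectors $\tau^B(w)$, taken over all blocks, determine $w$. Indeed, level 0 reveals $i_j$, and $l_j$ is the last level at which $f_j=i_j$.

**Lemma 4.** There is a set $W$ of words with $\log|W|\ge m'(\log(\nu(L+1))-2\varepsilon)$ such that, for every block $B$ and all $w,w'\in W$:

(i) $\tau^B(w)^{\mathsf T}x(w)\le1$;

(ii) if $\tau^B(w')^{\mathsf T}x(w)\le2\alpha$, then $\tau^B(w')=\tau^B(w)$.

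*Proof.* We first define $W$. If $L\ge1$, let $\delta=4\alpha/\beta\le\varepsilon^2/(25L^2)$. For each block $B$ of level $l\ge1$, color $\{0,\dots,\nu\}^B$ greedily so that distinct vectors at $\ell_1$-distance at most $\delta s_l$ receive different colors. By Lemma 3, at most $2^{\varepsilon s_l/L}$ colors are needed. On blocks of level 0, use a single color.

The *signature* of a word lists, for every block, the color of its trace and the sum of the entries of its trace. At level $l$ this sum takes at most $\nu s_l+1\le2\nu s_l$ values. The logarithm of the number of signatures is therefore at most

$$\varepsilon m'+m'\sum_{l=0}^L\frac{\log(2\nu s_l)}{s_l}\le2\varepsilon m'.$$

For the last inequality, note that the first term of the sum is at most $\varepsilon/2$. Each later term is at most $(1+\log\beta)/\beta\le1/2$ times its predecessor.

Let $W$ be a largest set of words with a common signature. There are $(\nu(L+1))^{m'}$ words in all, so $W$ has the required size. Now fix a block $B$ of level $l$.

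**Result (i).** A coordinate $j\in B$ with $l_j\ge l$ contributes $1/s_{l_j}\le1/s_l$ to the inner product. A coordinate with $l_j<l$ contributes at most $1/M\le1/s_l$. The block has $s_l$ coordinates, which gives (i).

**Result (ii).** Let $f$ and $f'$ be the traces of $w$ and $w'$ on $B$, and let $(i_j,l_j)$ be the pairs of $w$. If $f'_j>i_j$ for some $j$, then that coordinate alone contributes at least $M/s_L>2\alpha$ to $\tau^B(w')^{\mathsf T}x(w)$. Hence $f'_j\le i_j$ throughout $B$, and

$$f'_j>f_j\quad\Longrightarrow\quad l_j<l\ \text{ and }\ f'_j=i_j=f_j+1. \tag{6}$$

If $l=0$, then (6) gives $f'\le f$. The two traces have equal sums, so $f'=f$.

If $l\ge1$, each coordinate with $f'_j>f_j$ contributes $1/s_{l_j}\ge1/s_{l-1}$. There are thus at most $2\alpha s_{l-1}$ such coordinates. Using (6) and the equality of the sums, we obtain

$$\|f'-f\|_1=2\sum_{j\in B}\max\{f'_j-f_j,0\}\le4\alpha s_{l-1}=\delta s_l .$$

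The two traces have the same color, so $f'=f$. $\square$

### 3.2 Construction of the Distribution

*Proof of Theorem 1.* Let $G$ be the total number of blocks. Let $\Gamma$ be the set of distinct pairs $(B,\tau^B(w))$ with $w\in W$. Then

$$G\le|\Gamma|\le\sum_{l=0}^L\frac m{s_l}(\nu+1)^{s_l}\le m(\nu+1)^{s_L}.$$

Set $u=\mathbf 1$ and $\pi=\min\{\underline p,1-\underline p\}/(2m|\Gamma|)$. We define $\xi$ by assigning

- probability $\pi$ to $\tau$, for each $(B,\tau)\in\Gamma$;
- probability $(\underline p-G\pi)/m$ to each of the $m$ unit vectors;
- probability $1-\underline p-(|\Gamma|-G)\pi$ to $\gamma_\nu\mathbf 1$.

These numbers are positive and sum to one. If a vector is listed more than once, its probabilities are added. There are at most $|\Gamma|+m+1\le2m(\nu+1)^{s_L}$ scenarios. For every $j$,

$$F_j(0)\le|\Gamma|\pi+(1-1/m)\,\underline p<\underline p,$$

so all cut points belong to $\{\gamma_1,\dots,\gamma_\nu\}$.

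Let $w\in W$. The point $x(w)$ satisfies all unit-vector scenarios. By Lemma 4(i), it also satisfies the $G$ pairs $(B,\tau^B(w))$. Therefore $R(x(w))\ge\underline p$, and $(x(w)/\alpha,\underline p)\in X(\alpha)$.

Next, take distinct $w,w'\in W$ and any point

$$x\ge\frac{x(w)+x(w')}{2\alpha}. \tag{7}$$

Suppose that $(B,\tau)\in\Gamma$ and $\tau^{\mathsf T}x\le1$. Then both $\tau^{\mathsf T}x(w)$ and $\tau^{\mathsf T}x(w')$ are at most $2\alpha$, and Lemma 4(ii) gives $\tau=\tau^B(w)=\tau^B(w')$. Thus $x$ satisfies at most one pair per block. It satisfies none on a block where the traces of $w$ and $w'$ differ, and such a block exists.

The vector $\gamma_\nu\mathbf 1$ dominates every $\tau$, so it is violated as well. It follows that

$$R(x)\le(\underline p-G\pi)+(G-1)\pi<\underline p. \tag{8}$$

Every $\alpha$-formulation thus contains the $|W|$ points $(x(w)/\alpha,\underline p)$ and none of their pairwise midpoints. Lemma 2 gives (5). All of these points have $p=\underline p$. $\square$

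**Remark 1.** The factor is an actual loss of revenue. Let $Q\subseteq X(1)$ have fewer integer variables than (5). By (7), (8) and Lemma 2, there is a word $w\in W$ such that $Q$ contains no point $(\theta x(w),p)$ with $\theta\ge1/\alpha$. Let (2) describe the ray through $x(w)$, and let $q>0$. Every solution admitted by $Q$ then earns less than $1/\alpha$ times the revenue of the feasible point $x(w)$.

## 4 Reformulations with Variable Reliability Level

### 4.1 Backbone Formulation

**Definition 3.** An **$\alpha$-selector** is a map $\sigma$ from $\{0,1\}^\kappa$ to the subsets of $\Omega$ with the following property. For every $y\ge0$ with $R(y)\ge\underline p$, some $z$ satisfies

$$S(y)\subseteq\sigma(z)\subseteq S(y/\alpha). \tag{9}$$

**Lemma 5.** An $\alpha$-selector computed by a Boolean circuit yields a mixed-integer linear $\alpha$-formulation with $\kappa$ binary variables. Its size is polynomial in the sizes of the circuit and of the instance.

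*Proof.* Take the inputs $z$ as binary variables, and introduce a continuous variable $v$ for each gate. Model a negation of $v'$ by $v=1-v'$. Model a conjunction of $v'$ and $v''$ by

$$v\ge0,\qquad v\le v',\qquad v\le v'',\qquad v\ge v'+v''-1.$$

For binary $z$, these constraints force every gate to its Boolean value. In particular, the output $\sigma_k$ is the indicator of $k\in\sigma(z)$. Add $0\le x\le u$ and

$$\sum_jt_{ij}\omega_j^kx_j\le1+(1-\sigma_k)\sum_jt_{ij}\omega_j^ku_j,\qquad i=1,\dots,r,\ k\in\Omega, \tag{10}$$

$$\underline p\le p\le\sum_{k\in\Omega}\pi_k\sigma_k. \tag{11}$$

Constraints (10) say exactly that $\sigma(z)\subseteq S(x)$, so every solution lies in $X(1)$. Conversely, let $(x,p)\in X(\alpha)$, and choose $z$ satisfying (9) for $y=\alpha x$. The second inclusion in (9) gives (10), and the first gives (11). $\square$

For statements about size, we assume rational data.

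### 4.2 Formulation I: Rounding at the Cut Points

The first formulation records, for each $j$, a cut point $c_j$ and one of $L$ possible magnitudes of $c_jy_j$.

**Theorem 2.** Let $L\ge1$ be an integer and let $\rho>1$ be rational. Every packing instance has a mixed-integer linear $\alpha$-formulation with

$$\alpha=\rho+m\rho^{1-L}\qquad\text{and}\qquad\Big\lceil\sum_j\log(n_jL)\Big\rceil\ \text{ binary variables}.$$

Its size is polynomial in $L$ and in the encoding lengths of $\rho$ and the instance.

*Proof.* Let $R(y)\ge\underline p$, take $c$ from Lemma 1, and put $v_j=c_jy_j\in[0,1]$. Round $v_j$ down to an element $g_j$ of the $L$-element set $\{0\}\cup\{\rho^{-l}:1\le l\le L-1\}$. With $\theta=\rho^{1-L}$, we have

$$g_j\le v_j\le\rho g_j\ \text{ if }g_j>0,\qquad v_j\le\theta\ \text{ if }g_j=0. \tag{12}$$

For a scenario with $\omega^k\le c$ and a row $i$, define $\phi^{ik}\in[0,1]^m$ by $\phi^{ik}_j=t_{ij}\omega_j^k/c_j$, with $\phi_j^{ik}=0$ if $c_j=0$. The left-hand side of that row at $y$ equals $(\phi^{ik})^{\mathsf T}v$. It is automatically at most 1 if the row is not coupling.

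Let the string $z$ encode $(c,g)$, which has at most $\prod_jn_jL$ possible values. Define

$$\sigma(z)=\{k:\ \omega^k\le c\ \text{ and }\ (\phi^{ik})^{\mathsf T}g\le1\text{ for every coupling row }i\}.$$

Unused strings are mapped to the empty set.

Lemma 1 and $g\le v$ give $S(y)\subseteq\sigma(z)$. For $k\in\sigma(z)$ and a coupling row $i$, (12) gives $(\phi^{ik})^{\mathsf T}v\le\rho+m\theta=\alpha$. Hence $\sigma(z)\subseteq S(y/\alpha)$.

With a mixed-radix encoding of $(c,g)$, the map $\sigma$ is computable in polynomial time, and hence by a circuit of polynomial size. Lemma 5 completes the proof. $\square$

### 4.3 Formulation II: Sampling the Small Components

The term $m\rho^{1-L}$ comes from the components that are rounded to zero. Recording a small sample of them replaces $m$ by a quantity of order $1+\log(N/m)$.

**Theorem 3.** Let $L$ and $\rho$ be as in Theorem 2, and let $\varepsilon\in(0,1/3]$ be rational. Consider a packing instance with at most $N$ coupling inequalities, where $N\ge m$ is an integer, and set $h=\lceil2\ln(13N/(\varepsilon m))\rceil$. The instance has a mixed-integer linear $\alpha$-formulation with

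$$\alpha=\rho+4\varepsilon+\frac{4h}{\varepsilon^3}\rho^{1-L}\qquad\text{and}\qquad\Big\lceil\sum_j\log(n_jL)+10\varepsilon m\Big\rceil\ \text{ binary variables}.$$

Its size is polynomial in $L$ and in the encoding lengths of $\rho,\varepsilon,N$ and the instance.

*Proof.* Given $y$ with $R(y)\ge\underline p$, define $c,v,g,\theta$ and $\phi^{ik}$ as in the proof of Theorem 2. Put $U=\{j:g_j=0\}$, $\zeta=\theta/\varepsilon^2$ and $\Delta=\zeta h/\varepsilon$.

*(i) The sample.* Form a random set $H\subseteq U$ by including each $j\in U$ independently with probability $v_j/\zeta\le\varepsilon^2$. For a coupling inequality $(i,k)$ with $\omega^k\le c$, write $\phi=\phi^{ik}$ and

$$Z=\zeta\sum_{j\in H}\phi_j,\qquad\mu=\mathbb EZ=\sum_{j\in U}\phi_jv_j .$$

Since $\phi_j\in[0,1]$, convexity gives $e^{\pm\varepsilon\phi_j}-1\le\phi_j(e^{\pm\varepsilon}-1)\le\phi_j(\pm\varepsilon+\varepsilon^2)$. By independence,

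$$\mathbb E\exp(\pm\varepsilon Z/\zeta)\le\exp\big((\pm\varepsilon+\varepsilon^2)\mu/\zeta\big).$$

Call $(i,k)$ *exceptional* if $|Z-\mu|>\varepsilon\mu+\Delta$. Markov's inequality, applied to the two exponentials, shows that this has probability at most $2e^{-h}$.

By Markov's inequality again, the probability that $|H|>3\varepsilon^2m$ is at most $1/3$. So is the probability that more than $6Ne^{-h}$ inequalities are exceptional. Fix a set $H$ for which neither event occurs.

*(ii) The test.* Say that $(i,k)$ *passes* if

$$\phi^{\mathsf T}g\le1\qquad\text{and}\qquad\phi^{\mathsf T}g+Z\le1+\varepsilon+\Delta .$$

The outcome depends on $y$ only through $(c,g,H)$. Suppose that $(i,k)$ is not exceptional.

If $\phi^{\mathsf T}v\le1$, then $\phi^{\mathsf T}g+\mu\le1$. Since $Z\le\mu+\varepsilon\mu+\Delta$, the inequality passes.

Conversely, if it passes, then

$$(1-\varepsilon)(\phi^{\mathsf T}g+\mu)\le\phi^{\mathsf T}g+Z+\Delta\le1+\varepsilon+2\Delta,$$

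and so $\phi^{\mathsf T}g+\mu\le1+4\varepsilon+4\Delta$. By (12),

$$\phi^{\mathsf T}v\le(\rho-1)\phi^{\mathsf T}g+(\phi^{\mathsf T}g+\mu)\le\rho+4\varepsilon+4\Delta=\alpha .$$

*(iii) The selector.* Let $E$ be the set of exceptional inequalities on which the outcome of the test differs from the truth value of $\phi^{\mathsf T}v\le1$. Let $z$ encode $(c,g,H,E)$. To compute $\sigma(z)$, run all tests and reverse their outcomes on $E$. Then select the scenarios with $\omega^k\le c$ for which all outcomes are positive. Lemma 1 and part (ii) give (9).

We apply Lemma 3 to the indicator vectors of $H$ and $E$. The logarithm of the number of possible pairs $(H,E)$ is at most

$$5m\sqrt{3\varepsilon^2}+5N\sqrt{6e^{-h}}\le9\varepsilon m+\varepsilon m .$$

Subsets of bounded cardinality can be recovered from their ranks in polynomial time, using binomial coefficients. Hence $\sigma$ has a circuit of polynomial size, and Lemma 5 applies. $\square$

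## 5 Accuracy versus Number of Integer Variables

Throughout this section, $\underline p\in(0,1)$ and $\nu\ge1$ are fixed. We consider packing instances with $n_j\le\nu$ for all $j$.

### 5.1 Best Factor for a Given Number of Integer Variables

**Theorem 4.** Fix $\lambda\ge0$, and let $L=\lfloor2^\lambda/\nu\rfloor$.

(i) If $L\ge1$, every instance has a mixed-integer linear $3m^{1/L}$-formulation of polynomial size with at most $\lceil\lambda m\rceil$ binary variables.

(ii) If $L\ge1$, there is a constant $\eta>0$ such that, for all large $m$, some instance has no $\eta m^{1/L}$-formulation with at most $\lceil\lambda m\rceil$ integer variables.

(iii) If $L=0$, then for all large $m$ and every $\alpha\ge1$, some instance has no $\alpha$-formulation with at most $\lceil\lambda m\rceil$ integer variables.

*Proof.* For (i), apply Theorem 2 with $\rho=\lceil m^{1/L}\rceil$. The factor is at most $2m^{1/L}+1$, and $\log(\nu L)\le\lambda$.

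For (ii) and (iii), note that $\log(\nu(L+1))>\lambda$. We can therefore fix $\varepsilon$ so that (5) exceeds $\lceil\lambda m\rceil$ for all large $m$. It remains to check the hypothesis $s_L\le\varepsilon m$ of Theorem 1.

If $L\ge1$, then $s_L\le s_0(101\alpha L^2/\varepsilon^2)^L$. The hypothesis thus holds for $\alpha=\eta m^{1/L}$ when $\eta$ is small enough. If $L=0$, it holds for all large $m$, independently of $\alpha$. $\square$

The next corollary shows how far the Boolean method can be improved without adding integer variables.

**Corollary 1.** Every packing instance has a mixed-integer linear $3\sqrt m$-formulation of polynomial size with no more binary variables than cut points. No family of formulations with at most one integer variable per cut point has worst-case factor $o(\sqrt m)$.

*Proof.* Apply Theorem 2 with $L=2$ and $\rho=\lceil\sqrt m\rceil$, and use $\log(2n_j)\le n_j$. The second claim is Theorem 4(ii) with $\nu=\lambda=1$. $\square$

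More generally, the best factor with $\nu m$ integer variables is $\Theta(m^{1/\lfloor2^\nu/\nu\rfloor})$. Its exponent is $1/2$ for $\nu\le3$, $1/4$ for $\nu=4$, and $1/6$ for $\nu=5$.

### 5.2 Sensitivity to the Number of Scenarios

Let $N\ge4m$ be an integer or $\infty$. Let $K(m,N,\alpha)$ be the least $\kappa$ such that every instance with $m$ variables and at most $N$ coupling inequalities has an $\alpha$-formulation with at most $\kappa$ integer variables. With one coupling row, $N$ is simply a bound on the number of scenarios. Put

$$D=\min\{m,\log(N/m)\}.$$

**Theorem 5.** Consider any sequence of triples $(m,N,\alpha)$ along which $D\to\infty$.

(i) Fix an integer $L\ge1$. Suppose that $\alpha/D^{1/L}\to\infty$ and, if $L\ge2$, that $\alpha/D^{1/(L-1)}\to0$. Then

$$K(m,N,\alpha)=\big(\log(\nu L)+o(1)\big)\,m .$$

(ii) Suppose that $\alpha\ge\alpha_0$ for a constant $\alpha_0>1$, and that $\Lambda=\log D/\log\alpha\to\infty$. Then

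$$K(m,N,\alpha)=(1+o(1))\,m\log\Lambda .$$

In particular, $K(m,N,\alpha)=(1+o(1))\,m\log\log D$ for every fixed $\alpha>1$.

*Proof.* Fix a rational $\varepsilon\in(0,1/3]$. We first restate the earlier bounds in terms of $D$.

Apply Theorem 2 if $D=m$, and Theorem 3 otherwise. There is a constant $C_\varepsilon$ such that, for all $\rho$ and $L$,

$$\alpha\ge\rho+4\varepsilon+C_\varepsilon D\rho^{1-L}\quad\Longrightarrow\quad K\le m\big(\log(\nu L)+10\varepsilon\big)+1. \tag{13}$$

In Theorem 1, suppose that $s_L=o(D)$. Then eventually $s_L\le\varepsilon m$ and $2m(\nu+1)^{s_L}\le m2^D\le N$. Hence

$$s_L=o(D)\quad\Longrightarrow\quad K\ge(1-\varepsilon)\,m\big(\log(\nu(L+1))-2\varepsilon\big)\ \text{ eventually}. \tag{14}$$

**Result (i).** With $\rho=\lceil D^{1/L}\rceil$, the threshold in (13) is $O(D^{1/L})$. The hypothesis of (13) therefore eventually holds. Also $s_{L-1}=O(\alpha^{L-1})=o(D)$, so (14) applies with $L-1$ in place of $L$. Letting $\varepsilon\to0$ proves the claim.

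**Result (ii).** For the upper bound, choose $\varepsilon$ with $5\varepsilon\le\alpha_0-\sqrt{\alpha_0}$. Choose a rational $\rho\in[\alpha^{1/3},\alpha^{1/2}]$, and let

$$L=1+\big\lceil\log(C_\varepsilon D/\varepsilon)/\log\rho\big\rceil=O(\Lambda).$$

The threshold in (13) is at most $\sqrt\alpha+5\varepsilon\le\alpha$. Thus $K\le m(\log\Lambda+O(1))$.

For the lower bound, let $\varepsilon$ be arbitrary again, and set

$$\beta^*=\lceil100\alpha(\log D)^2/\varepsilon^2\rceil,\qquad L=\Big\lfloor\frac{\log D}{2\log\beta^*}\Big\rfloor .$$

Since $L\le\log D$, the parameter $\beta$ of Theorem 1 is at most $\beta^*$. Hence $s_L\le s_0\sqrt D=o(D)$, and (14) applies.

If $\alpha\ge\log D$, then $\log\beta^*=O(\log\alpha)$, and so $\Lambda=O(L+1)$. Otherwise $\log D/\log\log D\le\Lambda=O(\log D)$ and $\log\beta^*=O(\log\log D)=O(\log\Lambda)$, and so $\Lambda/\log\Lambda=O(L+1)$. In both cases $\log(L+1)\ge(1-o(1))\log\Lambda$. Letting $\varepsilon\to0$ in (14) completes the proof. $\square$

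## 6 Conclusions and Future Research

For packing instances with a bounded number of cut points per component, we have determined the order of the best factor obtainable with $\lceil\lambda m\rceil$ integer variables, for every fixed $\lambda$. The factor $m$ of the Boolean method can be reduced to $O(\sqrt m)$ with the same number of binary variables, and in general no further. The lower bounds use one row and a fixed reliability level, whereas the upper bounds allow many rows and a variable level. Making the reliability a decision variable therefore does not move the steps of the trade-off.

Several questions remain open. Theorem 5 does not determine $K/m$ when $\alpha$ is a constant multiple of $D^{1/L}$. Our hard distributions have strongly dependent components, and independent components may need fewer integer variables. Finally, our results concern the size of formulations and make no claim about solution times. It would be useful to attain the same counts with strong continuous relaxations.

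## APPENDIX

### A Proof of Lemma 3

For $0<\delta\le1/3$,

$$\sum_{v\in\mathbb Z^s}\delta^{\|v\|_1}=\Big(\frac{1+\delta}{1-\delta}\Big)^s\le(1+3\delta)^s\le e^{3\delta s}.$$

Each vector with $\|v\|_1\le\delta s$ contributes at least $\delta^{\delta s}$ to the sum. There are therefore at most $(e^3/\delta)^{\delta s}$ such vectors. The inequality $\ln x\le x/e$ gives

$$\ln(e^3/\delta)=2\ln\big(e^{3/2}/\sqrt\delta\big)\le2\sqrt{e/\delta}.$$

The base-2 logarithm of the count is thus at most $(2\sqrt e/\ln2)\,s\sqrt\delta\le5s\sqrt\delta$. $\square$
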